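\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eS}{\epsilon_S}
\newcommand{\dS}{\delta_S}
\newcommand{\nub}{\bar{\nu}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hashing noisy vectors -- a short proof by comparing coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao showed that a random matrix with one non-zero entry per column, and with the same order of rows as a Gaussian Johnson-Lindenstrauss embedding, recovers the norm of a high-dimensional vector observed under Gaussian noise. The difficulty lies in the sharp feature hashing bound of Freksen, Kamma and Larsen, which that proof quotes. This paper gives a short, self-contained proof of Shao's theorem, the feature hashing bound included. After decoupling, the inequality $1+w\le e^w$, read coefficient by coefficient, bounds the moments of the error by the Taylor coefficients of a function of one variable. Each coefficient is then estimated by evaluating that function at one point. No graph counting, negative dependence or general moment inequality is needed, and the constants are explicit.
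\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss (JL) Lemma \cite{JL} rests on the fact that a suitable dense random matrix with $\mathcal{O}(\eS^{-2}\log(1/\dS))$ rows preserves the squared norm of a fixed vector within a factor $1\pm\eS$, except with probability $\dS$. A far cheaper map is a \emph{$1$-hashing matrix} $S\in\R^{m\times n}$, whose columns $S_1,\dots,S_n$ are independent and uniform on the signed coordinate vectors $\{\pm e_1,\dots,\pm e_m\}$. How well it preserves the norm of $x\ne0$ is governed by the \emph{non-uniformity} $\nu(x)=\|x\|_\infty/\|x\|_2$.

Shao \cite{Shao} considered the noisy input
\begin{equation}\label{eq:noise}
\xt=x+\sigma\|x\|_2\,r,\qquad r\sim N(0,I_n)\text{ independent of }S,
\end{equation}
and observed that the noise lowers the non-uniformity while changing the norm by a predictable factor. To state the result, fix $x\in\R^n\setminus\{0\}$, $\epsilon,\eS,\dS\in(0,1)$ and $t,\sigma,C_1>0$ with $2\sigma t<1$. With natural logarithms, put
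\begin{gather}
\nub=C_2\sqrt{\eS}\,\min\left\{\frac{\log(E/\eS)}{\log(1/\dS)},\ \sqrt{\frac{\log E}{\log(1/\dS)}}\right\},
\qquad\text{where } 0<C_2\le2^{-6},\ E\ge2^{16},\label{eq:nubar}\\
B=\nu(x)+\sigma\sqrt{2C_1\log(2n)},\qquad
\eta=\frac{\epsilon\sigma^2n+2\sigma t}{1+\sigma^2n},\notag\\
P_0=1-2e^{-n\epsilon^2/12}-2e^{-t^2/2}-(2n)^{1-C_1}.\notag
\end{gather}
Our purpose is a simple proof of the main result of that paper.

\begin{theorem}[{\cite[Theorem 1.1]{Shao}}]\label{thm:hashing}
Suppose that
\[
n\ge n_0:=\frac{(B/\nub)^2-1+2\sigma t}{\sigma^2(1-\epsilon)},
\]
and let $S\in\R^{m\times n}$ be a $1$-hashing matrix with
\begin{equation}\label{eq:m}
m\ge\eS^{-2}\max\{E\log(1/\dS),\,6\}.
\end{equation}
Then, with probability at least $P_0(1-\dS)$,
\begin{equation}\label{eq:goal}
(1-\eS)(1-\eta)\|x\|_2^2\le\frac{\|S\xt\|_2^2}{1+\sigma^2n}\le(1+\eS)(1+\eta)\|x\|_2^2 .
\end{equation}
\end{theorem}

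\begin{remark}
The threshold $n_0$, the distortion and the probability are those of \cite{Shao}. There, \eqref{eq:m} is written as $m=\mathcal{O}(\eS^{-2}\log(1/\dS))$, while $C_2$ and the lower bound on $E$ are unspecified absolute constants inherited from \cite{FKL}. Since $\nub$ increases with $E$, values $1<E<2^{16}$ in \eqref{eq:nubar} are covered too, on using $2^{16}$ in \eqref{eq:m}. The term $6$ matters only when $\dS>0.9999$. Some such proviso has to be read into the $\mathcal{O}$-notation, as otherwise $m=1$ would be allowed when $\dS\to1$, and a single row maps $(1,1)/\sqrt2$ to a number whose square is $0$ or $2$.
\end{remark}

For completeness we also treat the companion result on subsampling. A \emph{scaled sampling matrix} $S\in\R^{m\times n}$ has independent rows, each equal to $\sqrt{n/m}$ times a uniformly chosen coordinate vector.

\begin{theorem}[{cf.\ \cite[Theorem 1.2]{Shao}}]\label{thm:sampling}
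Let $S\in\R^{m\times n}$ be a scaled sampling matrix with
\[
m\ge3\eS^{-2}\log(2/\dS)\,\frac{B^2}{(\sigma^2+n^{-1})(1-\eta)} .
\]
Then \eqref{eq:goal} holds with probability at least $P_0(1-\dS)$.
\end{theorem}

The statement in \cite{Shao} has $2\log(1/\dS)$ in place of $3\log(2/\dS)$, which Section~3 shows to be too small. Section~2 proves both theorems.

\subsection{Related work}

The model \eqref{eq:noise} comes from smoothed analysis \cite{ST}. Shao proves Theorem~\ref{thm:hashing} by checking that $\nu(\xt)\le\nub$ with probability at least $P_0$, and then quoting the theorem of Freksen, Kamma and Larsen \cite{FKL} that $1$-hashing embeds every such vector. Their theorem, which is sharp, concluded a line of work on feature hashing \cite{W,DKS,DKT}. Conversely, Theorem~\ref{thm:hashing} gives back their guarantee for $\nu(x)<\nub$: pad $x$ with zeros, take $t$ and $C_1$ large, and let $\sigma\to0$. A simpler proof therefore has to simplify the feature hashing bound itself.

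We know of two earlier routes to that bound. The original one \cite{FKL} counts edge-labelled Eulerian multigraphs, deduces a moment estimate with three regimes, and converts it to a tail bound. The second, due to Jagadeesan \cite{Jag}, estimates the moments of the error in one row, again in several regimes. It then compares the rows with independent ones and combines them by Lata{\l}a's moment inequality \cite{Lat}. Skorski, Temperoni and Theobald \cite{STT} and Skorski \cite{Sko} streamlined this route, and theirs are the simplest earlier treatments known to us. The argument of \cite{STT} uses decoupling within a row, majorization, binomial moments, a comparison theorem for negatively dependent variables, symmetrization, and a version of Lata{\l}a's inequality. Of these, we keep only decoupling. The papers \cite{FKL,Jag} also prove matching converses, which Theorem~\ref{thm:hashing} does not involve.

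Several ingredients below are borrowed. Decoupling by a random partition is standard \cite[Section 6.1]{Ver}. It is applied to the whole error in \cite{CJN,HT,Li}, for matrices with about $\eS^{-1}\log(1/\dS)$ non-zeros per column. In particular, Houen and Thorup \cite{HT} start as we do from an inner product of two independent sketches, and then separate heavy rows from light ones. Replacing $1+w$ by $e^w$ in a generating function is the classical device of Poissonization. Moments are compared with the independent case monomial by monomial in \cite{KN,CJN}, and bounding a moment of a sum by a product over its terms is in the spirit of \cite{Lat}. The treatment of the noise in Section~2.1 is Shao's, reproduced with its proof. Our contribution is the argument for Lemmas~\ref{lem:moment} and~\ref{lem:tail}.

\section{Proof of the main result}

We use two textbook facts about $g\sim N(0,1)$. The first is $\Pb(|g|>t)\le2e^{-t^2/2}$. The second is $\Ex e^{a(g^2-1)}=e^{-a}(1-2a)^{-1/2}\le e^{2a^2}$ for $|a|\le1/4$. With $a=\pm\epsilon/4$ and Markov's inequality, it gives $\Pb\bigl(\bigl|\|r\|_2^2-n\bigr|>\epsilon n\bigr)\le2e^{-n\epsilon^2/8}$.

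\subsection{The norm and the non-uniformity of the noisy vector}

Note that $(1+\sigma^2n)(1-\eta)=1-2\sigma t+(1-\epsilon)\sigma^2n>0$.

\begin{lemma}\label{lem:noise}
With probability at least $P_0$,
\begin{equation}\label{eq:good}
\left|\frac{\|\xt\|_2^2}{(1+\sigma^2n)\|x\|_2^2}-1\right|\le\eta
\qquad\text{and}\qquad
\nu(\xt)\le\nu_*:=\frac{B}{\sqrt{(1+\sigma^2n)(1-\eta)}} .
\end{equation}
\end{lemma}

\begin{proof}
Scale so that $\|x\|_2=1$. By the two facts and a union bound, with probability at least $P_0$ we have
\[
\bigl|\|r\|_2^2-n\bigr|\le\epsilon n,\qquad|\ip{x}{r}|\le t,\qquad\|r\|_\infty\le\sqrt{2C_1\log(2n)}.
\]
The first claim then follows from $\|\xt\|_2^2=1+2\sigma\ip{x}{r}+\sigma^2\|r\|_2^2$. The second follows from the first and $\|\xt\|_\infty\le B$.
\end{proof}

\subsection{A bound on the moments of the hashing error}

Fix a unit vector $u\in\R^n$ and let $S$ be a $1$-hashing matrix. The columns of $S$ have norm one, so the error is
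\[
Z:=\|Su\|_2^2-1=\sum_{j\ne l}u_ju_l\ip{S_j}{S_l}.
\]
Define a function $\psi$ and numbers $c_k$ by
\[
\psi(\theta)=\frac1m\sum_{j=1}^n\bigl(\cosh(u_j\theta)-1\bigr),\qquad
e^{\psi(\theta)}=\sum_{k\ge0}c_k\theta^k .
\]
Then $c_0=1$, every $c_k$ is non-negative, and $c_k=0$ for odd $k$.

\begin{lemma}\label{lem:moment}
For every even $p\ge2$ and every $\lambda>0$,
\[
\Ex Z^p\le\Bigl(\frac{4p}{\lambda}\Bigr)^p\exp\Bigl(m\sum_{k=1}^pk!\,c_k^2\lambda^k\Bigr).
\]
\end{lemma}

\begin{proof}
For $I\subseteq[n]$ let $Y_I=\sum_{j\in I}u_jS_j$. Given $j\ne l$, a quarter of all sets $I$ contain $j$ but not $l$. Hence $Z$ is the average of $4\ip{Y_I}{Y_{I^c}}$ over all $I$, and by convexity
\begin{equation}\label{eq:decouple}
\Ex Z^p\le4^p\max_I\Ex\ip{Y_I}{Y_{I^c}}^p .
\end{equation}

For $z\in\R^m$, independence of the columns gives
\[
\Ex e^{\ip{z}{Y_I}}=\prod_{j\in I}\bigl(1+w_j(z)\bigr),\qquad
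w_j(z)=\frac1m\sum_{i=1}^m\bigl(\cosh(u_jz_i)-1\bigr).
\]
Each $w_j$ has non-negative Taylor coefficients. So each coefficient of the product lies between $0$ and the corresponding coefficient of $\prod_{j=1}^ne^{w_j(z)}=\prod_{i=1}^me^{\psi(z_i)}$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_m)$, write $z^\alpha=\prod_iz_i^{\alpha_i}$, $\alpha!=\prod_i\alpha_i!$ and $|\alpha|=\sum_i\alpha_i$. Comparing the coefficients of $z^\alpha$, we obtain
\[
0\le\Ex Y_I^\alpha\le\alpha!\prod_{i=1}^mc_{\alpha_i}\qquad\text{for every }I .
\]
The vectors $Y_I$ and $Y_{I^c}$ are independent, so by the multinomial theorem
\[
\Ex\ip{Y_I}{Y_{I^c}}^p
=\sum_{|\alpha|=p}\frac{p!}{\alpha!}\,\Ex Y_I^\alpha\;\Ex Y_{I^c}^\alpha
\le p!\sum_{|\alpha|=p}\prod_{i=1}^m\alpha_i!\,c_{\alpha_i}^2
\le\frac{p!}{\lambda^p}\Bigl(1+\sum_{k=1}^pk!\,c_k^2\lambda^k\Bigr)^m .
\]
The last step holds because the sum over $\alpha$ is the coefficient of $\lambda^p$ in the $m$th power, all of whose coefficients are non-negative. Now use \eqref{eq:decouple}, $p!\le p^p$ and $1+y\le e^y$.
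\end{proof}

\subsection{Proof of Theorem \ref{thm:hashing}}

The next lemma is the feature hashing bound of \cite{FKL}, with explicit constants.

\begin{lemma}\label{lem:tail}
If $\|u\|_\infty\le\nub$ and $m$ satisfies \eqref{eq:m}, then $\Pb(|Z|>\eS)\le\dS$.
\end{lemma}

\begin{proof}
Let $L=\log(1/\dS)$. Since $\Ex Z^2=\frac2m\sum_{j\ne l}u_j^2u_l^2\le\eS^2/3$, Chebyshev's inequality settles the case $L<1$. Otherwise choose an even integer $p\in[L,2L]$, so that $m\ge Ep/(2\eS^2)$, and set $\lambda=16p/\eS$.

Fix an even $k$ with $2\le k\le p$. We estimate $c_k$ by evaluating $\psi$ at
\[
\theta=2\sqrt{k\lambda}=8\sqrt{kp/\eS}.
\]
As $k\le p\le2L$, the two terms of the minimum in \eqref{eq:nubar} give, respectively,
\begin{equation}\label{eq:two}
\nub\theta\le\tfrac14\log(E/\eS),\qquad
2\nub\theta\le\tfrac12\sqrt{k\log E}\le\tfrac14(k+\log E).
\end{equation}
From $\cosh y-1\le\frac12y^2e^{|y|}$ and $\|u\|_2=1$ we have
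\begin{equation}\label{eq:psi}
\psi(\theta)\le\frac{\theta^2}{2m}\,e^{\nub\theta}=\frac{32kp}{\eS m}\,e^{\nub\theta}.
\end{equation}
Insert each bound of \eqref{eq:two} in turn. Using $m\ge Ep/(2\eS^2)$ and $E^{3/4}\ge2^{12}$, we get
\[
\psi(\theta)\le64k\Bigl(\frac{\eS}{E}\Bigr)^{3/4}\le\frac{k}{64},
\qquad
m\psi(\theta)^2\le\frac{2^{11}k^2p}{E^{3/4}}\,e^{k/4}\le\frac{k^2p}{2}\,e^{k/4}.
\]
By non-negativity of the coefficients, $c_k\theta^k\le e^{\psi(\theta)}-1\le\psi(\theta)e^{\psi(\theta)}$. Since $\theta^2=4k\lambda$ and $k!\le2k^{k-2}$, it follows that
\[
m\,k!\,c_k^2\lambda^k
\le\frac{k!}{(4k)^k}\;m\psi(\theta)^2\,e^{2\psi(\theta)}
\le p\Bigl(\frac{e^{1/4+1/32}}{4}\Bigr)^k
\le p\,2^{-k}.
\]
These bounds sum to at most $p/3$ over even $k\ge2$, and the odd terms vanish. Markov's inequality, Lemma~\ref{lem:moment} and $e^{4/3}<4$ now give
\[
\Pb(|Z|>\eS)\le\Bigl(\frac{4p}{\lambda\eS}\Bigr)^pe^{p/3}=4^{-p}e^{p/3}\le e^{-p}\le\dS.\qedhere
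\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hashing}]
The hypothesis $n\ge n_0$ is a rearrangement of $\nu_*\le\nub$. Condition on any $r$ for which \eqref{eq:good} holds. As $S$ is independent of $r$, Lemma~\ref{lem:tail} applies to $u=\xt/\|\xt\|_2$. So, with conditional probability at least $1-\dS$,
\[
(1-\eS)\|\xt\|_2^2\le\|S\xt\|_2^2\le(1+\eS)\|\xt\|_2^2 .
\]
Together with the first part of \eqref{eq:good}, this yields \eqref{eq:goal}. By Lemma~\ref{lem:noise}, the overall probability is at least $P_0(1-\dS)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sampling}}

Here the usual argument suffices. Chernoff's bound states that a sum $X$ of independent $[0,1]$-valued variables with $\Ex X=\mu$ satisfies $\Pb(|X-\mu|>\eS\mu)\le2e^{-\eS^2\mu/3}$.

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Condition on $r$ satisfying \eqref{eq:good}, let $u=\xt/\|\xt\|_2$, and let $J_1,\dots,J_m$ be the sampled indices. The terms of $X=\sum_iu_{J_i}^2/\nu_*^2$ are independent and lie in $[0,1]$. Moreover $\mu=m/(n\nu_*^2)\ge3\eS^{-2}\log(2/\dS)$ and $\|Su\|_2^2=X/\mu$. Hence $\bigl|\|Su\|_2^2-1\bigr|\le\eS$ with conditional probability at least $1-\dS$, and we finish as for Theorem~\ref{thm:hashing}.
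\end{proof}

\section{Discussion and conclusion}

\paragraph{Discussion on Theorem \ref{thm:hashing}}
Decoupling the whole error, before looking at any one row, turns its moments into sums of products of mixed moments of linear sketches. Their generating function is an explicit product, so the dependence between rows costs only the step from $1+w$ to $e^w$. The proof also explains the shape of $\nub$. In the expression $m\psi^2e^{2\psi}$, the first term of the minimum controls $e^{2\psi}$ and the second controls $m\psi^2$. Both are used for every $k$, so no division into regimes arises. The conditions $m\le n$ and $E<2/(\dS\log(1/\dS))$, under which \cite{Shao} quotes the feature hashing bound, play no role.

The argument is not tied to one non-zero per column. Suppose that each column has independent entries $\pm1/\sqrt s$ on a uniformly random set $T$ of $s$ rows. Then
\[
\Ex e^{u_j\ip{z}{S_j}}=\sum_{A\subseteq[m]}\Pb(A\subseteq T)\prod_{i\in A}\bigl(\cosh(u_jz_i/\sqrt s)-1\bigr),
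\]
and $\Pb(A\subseteq T)\le(s/m)^{|A|}$. So Lemma~\ref{lem:moment} holds with $\psi(\theta)=\frac sm\sum_j(\cosh(u_j\theta/\sqrt s)-1)$. This function satisfies \eqref{eq:psi} whenever $\|u\|_\infty\le\sqrt s\,\nub$, and $\Ex Z^2$ is unchanged. Lemma~\ref{lem:tail} and Theorem~\ref{thm:hashing} therefore hold for such matrices with $\sqrt s\,\nub$ in place of $\nub$. This recovers the gain of $\sqrt s$ found in \cite{Jag}.

\paragraph{Discussion on Theorem \ref{thm:sampling}}
To see why the constant had to change, suppose that $m$ is chosen with $2\log(1/\dS)$ in place of $3\log(2/\dS)$. Take $x=e_1$, $\epsilon=\eS=1/2$, $C_1=2$, $\sigma=1/n$, and $t$ with $2e^{-t^2/2}=\dS$. Let $n\to\infty$. Then $\eta\to0$, $m/n\to\mu:=8\log(1/\dS)$, and the asserted failure probability has limit at most $2\dS$. On the other hand, $\Ex\|\sigma Sr\|_2^2=\sigma^2n\to0$, so $\|S\xt\|_2^2$ converges in law to $N/\mu$, where $N$ is Poisson with mean $\mu$. By Stirling's formula, as $\dS\to0$,
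\[
\Pb(N>3\mu/2)=\dS^{\,12\log(3/2)-4+o(1)} .
\]
Since $12\log(3/2)-4<0.87$, this exceeds $2\dS$ for small $\dS$. Only the constant is affected, and the order of the embedding dimension in \cite{Shao} stands.

\medskip
In summary, the hashing theorem for noisy vectors, together with the sharp noiseless guarantee that it contains, follows from Gaussian tail bounds, convexity, the multinomial theorem and Markov's inequality. We have not tried to optimize the constants.

\end{document}
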